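\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Annealed Sinkhorn without concavity:\\ convergence, last-iterate bounds and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealed Sinkhorn approaches optimal transport (OT) by running Sinkhorn's iterations along a sequence $(\beta_t)$ of inverse temperatures. For discrete problems and concave schedules, Chizat (2024) showed that the criterion for convergence is $\beta_t\to\infty$ and $\alpha_t\coloneqq\beta_t-\beta_{t-1}\to0$. We study what happens when no shape is imposed on the schedule. On a fixed discrete problem, the criterion remains sufficient, and generically necessary, for all positive schedules, monotone or not. Moreover, the whole sequence converges to the optimal plan of maximal entropy. For continuous costs on compact spaces the criterion fails, and we find the exact threshold: when $\beta_t\to\infty$, a bound $|\alpha_t|\le\varphi(\beta_t)$ with $\varphi$ nonincreasing guarantees convergence on every problem if and only if $\varphi(\beta)=O(1/\log\beta)$. It guarantees that the marginal error vanishes uniformly over discrete problems of all sizes if and only if $\varphi(\beta)=o(1/\log\beta)$. Sufficiency follows from a dimension-free bound on the last iterate, valid for every schedule. Necessity follows from explicit instances on which $\Theta(\log\beta)$ changes of the annealing speed drive the iterates away from an almost exact solution of the entropic problem.
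\end{abstract}

\section{Introduction}
Let $p$ and $q$ be probability measures on compact metric spaces $X$ and $Y$, and let $c:X\times Y\to\RR$ be continuous. We call these data a \emph{problem}. Optimal transport asks for
\begin{equation}\label{eq:OT}
\OT(p,q)\coloneqq\min_{\pi\in\Gamma(p,q)}\langle c,\pi\rangle,
\end{equation}
where $\Gamma(p,q)$ is the set of probability measures with marginals $p$ and $q$. The problem is \emph{discrete} when $X$ and $Y$ are finite, of sizes $m$ and $n$, and $p,q$ have positive entries.

\paragraph{Annealed Sinkhorn} Sinkhorn's algorithm solves \eqref{eq:OT} with an added entropic penalty of weight $1/\beta$ \cite{cuturi}. To remove the resulting bias, one can let $\beta$ grow during the run, an idea that goes back to \cite{kosowsky}. We study the version analyzed by Chizat \cite{chizat}, stated for general measures in Alg.~\ref{alg}. A \emph{schedule} is any sequence $(\beta_t)_{t\ge0}$ of positive numbers, and $\alpha_t\coloneqq\beta_t-\beta_{t-1}$. We say that it \emph{solves OT} on a problem if all weak accumulation points of $(\pi_t)$ are minimizers of \eqref{eq:OT}.

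\begin{algorithm}[ht]
\caption{Annealed Sinkhorn}\label{alg}
\begin{enumerate}
\item \textbf{Input}: a problem, a schedule, and a continuous function $v_0$ on $Y$.
\item \textbf{For} $t\ge1$, compute
\begin{align*}
u_t(x)&=-\log\textstyle\int e^{v_{t-1}(y)-\beta_{t-1}c(x,y)}\,dq(y),\\
v_t(y)&=-\log\textstyle\int e^{u_t(x)-\beta_tc(x,y)}\,dp(x),\\
\pi_t&=e^{u_t\oplus v_t-\beta_tc}\;p\otimes q.
\end{align*}
\end{enumerate}
\end{algorithm}

In the discrete case, the variables $a_t=p\odot e^{u_t}$, $b_t=q\odot e^{v_t}$ and $K_t=e^{-\beta_tc}$ give the matrix form
\begin{equation}\label{eq:matrix}
a_t=p\oslash(K_{t-1}b_{t-1}),\qquad b_t=q\oslash(K_t^\top a_t),\qquad \pi_t=\operatorname{diag}(a_t)K_t\operatorname{diag}(b_t).
\end{equation}
Our convergence results hold for any $v_0$. The counterexamples use $v_0=0$, and the discrete ones work equally well with the initialization $b_0=\mathbf 1$ of \cite{chizat}.

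\paragraph{Known guarantees} Logarithmic schedules were treated in \cite{sharify}, and single changes of temperature in \cite{schmitzer}. The reference result is \cite[Thm.~2.1]{chizat}, which concerns discrete problems and \emph{concave} schedules, meaning that $(\alpha_t)$ is nonnegative and nonincreasing. It shows that the accumulation points of $(\pi_t)$ minimize the functional \eqref{eq:limit} below, which yields the criterion $\beta_t\to\infty$, $\alpha_t\to0$. Its proof extends the mirror descent view of Sinkhorn's algorithm \cite{leger,aubin}, and it uses concavity to pass from time averages to the last iterate. This excludes, for instance, every unbounded schedule that contains a plateau.

Later work has considered other iterations. Lipinski and Buze \cite{lipinski} analyze a potential-preserving variant, in which $a_t$ is raised to the power $\beta_t/\beta_{t-1}$. For discrete problems and nondecreasing unbounded schedules, they prove its convergence when $\sum1/\beta_t=\infty$ and $\sum(\alpha_t/\beta_{t-1})^2<\infty$. A variant with momentum is studied in \cite{chin}, and the dynamics at a fixed low temperature in \cite{wang}. For Alg.~\ref{alg} itself, we know of no earlier criterion that covers irregular schedules.

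\paragraph{Contributions}
\begin{itemize}
\item Thm.~\ref{thm:discrete} removes both concavity and monotonicity from \cite[Thm.~2.1]{chizat}, with no summability condition in their place. It also shows that the whole sequence converges and identifies the limit.
\item Our main result, Thm.~\ref{thm:threshold}, shows that $\alpha_t\to0$ is no longer enough for general measures, nor for guarantees that are uniform in the size of a discrete problem. In both settings it gives the exact admissible size of the increments, respectively $O(1/\log\beta_t)$ and $o(1/\log\beta_t)$.
\item The two directions rest on a non-asymptotic bound for arbitrary schedules (Section~\ref{sec:bound}) and on a construction showing that the logarithm in this bound is necessary (Section~\ref{sec:hard}).
\end{itemize}

\subsection{Notation}
We write $\pi_X$ for the first marginal of $\pi$ and $\Gamma(\ast,q)$ for the probability measures on $X\times Y$ with second marginal $q$. Relative entropy is denoted by $\KL$. The total variation norm $\|\cdot\|_1$ is normalized like the $\ell^1$ norm, so Pinsker's inequality reads $\KL(\mu|\nu)\ge\frac12\|\mu-\nu\|_1^2$. We set $(u\oplus v)(x,y)=u(x)+v(y)$, and $\odot,\oslash$ are entrywise operations. Throughout,
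\[
r_t\coloneqq(\pi_t)_X,\qquad H_t\coloneqq\KL(r_t|p),\qquad C\coloneqq\max c-\min c .
\]
A \emph{$\beta$-Gibbs plan} is an element of $\Gamma(\ast,q)$ of the form $e^{u\oplus v-\beta c}\,p\otimes q$ with $u,v$ continuous. Thus $\pi_t$ is a $\beta_t$-Gibbs plan for $t\geq1$.

\section{Convergence for arbitrary schedules}

\subsection{Discrete problems}
Let $\piref$ be the uniform measure on $X\times Y$. As in \cite{chizat}, consider
\begin{equation}\label{eq:limit}
F_{\alpha,\beta}(\pi)=\langle c,\pi\rangle+\frac1\alpha\KL(\pi_X|p)+\frac1\beta\KL(\pi|\piref),\qquad\pi\in\Gamma(\ast,q).
\end{equation}
For $\alpha=0$ the second term stands for the constraint $\pi_X=p$, and for $\beta=\infty$ the third term is absent.

\begin{theorem}[Discrete problems]\label{thm:discrete}
Consider a discrete problem and an arbitrary schedule.
\begin{enumerate}
\item[(a)] If $\beta_t\to\beta_\infty\in{]0,\infty]}$ and $\alpha_t\to\alpha_\infty\in{[0,\infty[}$, then $(\pi_t)$ converges to the minimizer of $F_{\alpha_\infty,\beta_\infty}$ that has the largest entropy.
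\item[(b)] Assume that $c$ is not of the form $f\oplus g$, that the entries within each column of $c$ are distinct, and that $p_1$ is not the sum of a subset of the entries of $q$. Then the schedule solves OT if and only if $\beta_t\to\infty$ and $\alpha_t\to0$.
\end{enumerate}
\end{theorem}

For $m,n\ge2$, the assumptions of (b) only exclude finitely many proper affine subspaces of the data. Some assumption is needed, since every schedule solves OT when $c=0$.

To replace concavity, we use that the dynamics can stall at only finitely many values of the objective. This type of argument is classical in stochastic approximation \cite{benaim}. The selection of the plan of maximal entropy is also a known phenomenon \cite{cominetti,lipinski}.

\begin{proof}
For (a), let $F(\pi)=\alpha_\infty\langle c,\pi\rangle+\KL(\pi_X|p)$. This function is continuous on the compact set $\Gamma(\ast,q)$; let $F^*$ be its minimum. Lem.~\ref{lem:step} below gives, for $\pi\in\Gamma(\ast,q)$ and $t\ge1$,
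\begin{equation}\label{eq:Fstep}
F(\pi_{t+1})-F(\pi)\le\KL(\pi|\pi_t)-\KL(\pi|\pi_{t+1})+C|\alpha_{t+1}-\alpha_\infty|.
\end{equation}
Averaging over $t$ with $\pi$ a minimizer shows that $\liminf F(\pi_t)=F^*$. The choice $\pi=\pi_t$ gives
\begin{equation}\label{eq:descent}
F(\pi_{t+1})\le F(\pi_t)-\tfrac12\|\pi_{t+1}-\pi_t\|_1^2+o(1).
\end{equation}

\textbf{Stalling values.} Let $V$ be the finite set of the minimal values of $F$ on the faces of the polytope $\Gamma(\ast,q)$. Suppose that $\pi_t$ and $\pi_{t+1}$ tend to the same limit $\bar\pi$ along a subsequence, and put $\bar r=\bar\pi_X$. By \eqref{eq:ratio}, there are numbers $\lambda_j$ such that $\log(\bar r_i/p_i)+\alpha_\infty c_{ij}=\lambda_j$ on the support of $\bar\pi$. For any $\pi\in\Gamma(\ast,q)$ that vanishes outside this support,
\[
F(\pi)-F(\bar\pi)=\sum_{i,j}\lambda_j(\pi_{ij}-\bar\pi_{ij})+\KL(\pi_X|\bar r)=\KL(\pi_X|\bar r)\ge0 .
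\]
Hence $F(\bar\pi)\in V$.

\textbf{Convergence of the marginal.} For every small enough $\eta>0$, the interval $J=[F^*+\eta,F^*+2\eta]$ does not meet $V$. By compactness and the previous step, $\|\pi_{t+1}-\pi_t\|_1$ is bounded away from $0$ over the large $t$ with $F(\pi_t)\in J$. So for large $t$, \eqref{eq:descent} gives $F(\pi_{t+1})\le F(\pi_t)$ if $F(\pi_t)\in J$, and $F(\pi_{t+1})\le F^*+2\eta$ if $F(\pi_t)<F^*+\eta$. Since $\liminf F(\pi_t)=F^*$, the sequence eventually stays below $F^*+2\eta$. Thus $F(\pi_t)\to F^*$. By strict convexity of $\KL(\cdot|p)$, all minimizers of $F$ have the same first marginal $r^*$, and so $r_t\to r^*$.

\textbf{Selection of the limit.} This step only uses $r_t\to r^*$ and $\beta_t\to\beta_\infty$. Let $\mathcal E=\KL(\cdot|\piref)$. Among the minimizers of $\langle c,\cdot\rangle+\mathcal E/\beta_\infty$ on $\Gamma(r^*,q)$, let $\pi^\circ$ be the one that minimizes $\mathcal E$. Suppose that $\pi_t\to\bar\pi$ along a subsequence. For large $t$ in this subsequence, $\pi_t'=\pi_t+\frac12(\pi^\circ-\bar\pi)$ is nonnegative and has the same marginals as $\pi_t$. Lem.~\ref{lem:gibbs}(a) then gives
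\[
\tfrac12\langle c,\bar\pi-\pi^\circ\rangle\le\big(\mathcal E(\pi'_t)-\mathcal E(\pi_t)\big)/\beta_t .
\]
If $\beta_\infty<\infty$, the limit of this inequality says that $\langle c,\cdot\rangle+\mathcal E/\beta_\infty$ is at least as large at $\frac12(\bar\pi+\pi^\circ)$ as at $\bar\pi$. Strict convexity forces $\bar\pi=\pi^\circ$. If $\beta_\infty=\infty$, the left side is nonnegative and the right side tends to $0$. So $\bar\pi$ is an optimal plan in $\Gamma(r^*,q)$ and $\mathcal E(\pi_t')\ge\mathcal E(\pi_t)$, which again gives $\bar\pi=\pi^\circ$ in the limit. Therefore $\pi_t\to\pi^\circ$.

This proves (a). Indeed, if $\alpha_\infty=0$ then $r^*=p$. If $\alpha_\infty>0$ then $\beta_\infty=\infty$, and the minimizers of $F_{\alpha_\infty,\infty}=F/\alpha_\infty$ are the optimal plans in $\Gamma(r^*,q)$.

\textbf{Necessity in (b).} Assume that the schedule solves OT, so that $r_t\to p$. If $\beta_t\not\to\infty$, then along a subsequence $\beta_t\to\beta\in{[0,\infty[}$ and $\pi_t\to\bar\pi$, an optimal plan such that
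\[
\bar\pi_{ij}\bar\pi_{i'j'}=\bar\pi_{ij'}\bar\pi_{i'j}\,e^{-\beta(c_{ij}+c_{i'j'}-c_{ij'}-c_{i'j})}.
\]
For each $(i,j)$, some choice of $(i',j')$ makes the right side positive. So $\bar\pi$ has full support, and complementary slackness gives $c=f\oplus g$, a contradiction. Hence $\beta_t\to\infty$, and $\pi_t\to\pi^\circ\in\Gamma(p,q)$ by the selection step. By the assumption on $p_1$, some column $j$ of $\pi^\circ$ has two positive entries, in rows $i\neq i'$. Subtracting the identities \eqref{eq:ratio} at $(i,j)$ and $(i',j)$ gives $\alpha_t(c_{ij}-c_{i'j})\to0$, so $\alpha_t\to0$.
\end{proof}

\subsection{The logarithmic threshold}
The gaps of the set $V$ can shrink as the problem grows, so the proof above gives nothing that is uniform in the size. The next theorem shows that no proof can. Given $\varphi:{]0,\infty[}\to{]0,\infty[}$, call a schedule \emph{$\varphi$-admissible} if $\beta_t\to\infty$ and $|\alpha_t|\le\varphi(\beta_t)$ for all $t\geq1$.

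\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $\varphi$ be positive and nonincreasing.
\begin{enumerate}
\item[(a)] Every $\varphi$-admissible schedule solves OT on every problem if and only if
\[
\varphi(\beta)=O(1/\log\beta)\qquad(\beta\to\infty).
\]
When this holds, one also has $H_t\to0$. When it fails, there are a nondecreasing $\varphi$-admissible schedule and a problem with $X=Y=[0,1]$ for which $(\pi_t)$ has a weak accumulation point outside $\Gamma(p,q)$.
\item[(b)] Every $\varphi$-admissible schedule gives $\|r_t-p\|_1\to0$ uniformly over all discrete problems with $C\le1$ if and only if
\[
\varphi(\beta)=o(1/\log\beta)\qquad(\beta\to\infty).
\]
When this fails, there is again a nondecreasing counterexample.
\end{enumerate}
\end{theorem}

For example, a nondecreasing unbounded schedule with $\alpha_t=O(\log\log\beta_t/\log\beta_t)$ solves every discrete problem, yet it can fail for a continuous cost on $[0,1]^2$. The quantity in (b) is the usual stopping criterion, and it controls the cost of rounding $\pi_t$ to a transport plan \cite{altschuler}.

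\begin{proof}
Both sufficiency statements are contained in Cor.~\ref{cor}. For necessity we use Prop.~\ref{prop:hard}, which extends any finite schedule ending at a large value so that some discrete problem has a large marginal error at the end.

\textbf{Necessity in (b).} If $\limsup\varphi(\beta)\log\beta>0$, there is $\kappa>0$ such that $\kappa/\log B\le\varphi(2B)$ for arbitrarily large $B$. Start from $\beta_0=1$ and build the schedule in stages. At stage $j$, pick such a $B$ above $j$, $B_\kappa$ and the current value of the schedule. Raise the schedule to $B$ by increments of at most $\varphi(B)$, then extend it by Prop.~\ref{prop:hard}. The resulting schedule is nondecreasing, and it is $\varphi$-admissible because $\varphi$ is nonincreasing. At the end of each stage, some discrete problem with $C\le1$ has marginal error above $2(1-e^{-\kappa/10^5})$.

\textbf{Necessity in (a).} Assume that $\limsup\varphi(\beta)\log\beta=\infty$. For $j\ge1$, let $\lambda_j=2^{-j}$ and choose $\kappa_j$ with $e^{-\kappa_j/10^5}\le4^{-j}$. At stage $j$, pick $B$ above $j$, $B_{\kappa_j}/\lambda_j$ and the current value, and such that
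\[
\frac{\kappa_j}{\lambda_j\log(\lambda_jB)}\le\varphi(2B).
\]
Raise the schedule to $B$ as before, and extend it by applying Prop.~\ref{prop:hard} with $\kappa_j$ to the sequence $(\lambda_j\beta_t)$. This defines a nondecreasing $\varphi$-admissible schedule, times $\tau_j\to\infty$, and discrete problems $(X_j,p^{(j)},c^{(j)})$ with equal marginals and $0\le c^{(j)}\le1$.

The iterates depend on the cost and the schedule only through their product. So the marginals $r^{(j)}_t$ obtained with the cost $\lambda_jc^{(j)}$ and the schedule $(\beta_t)$ satisfy, for some set $I_j\subset X_j$,
\[
r^{(j)}_{\tau_j}(I_j)-p^{(j)}(I_j)>1-4^{-j}.
\]

Let $Y=\prod_jX_j$ and $q=\bigotimes_jp^{(j)}$. The cost $c(x,y)=\sum_j\lambda_jc^{(j)}(x_j,y_j)$ is continuous on $Y^2$. Run Alg.~\ref{alg} with both marginals equal to $q$. For fixed $j$, induction on $t$ shows that $u_t$ and $v_t$ are the potentials of the $j$-th problem plus functions of the other coordinates. Hence the $j$-th marginal of $r_t$ is $r_t^{(j)}$. The set $I=\{x:x_j\in I_j\text{ for some }j\}$ therefore satisfies
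\[
q(I)\le\sum_j4^{-j}=\tfrac13,\qquad r_{\tau_j}(I)\to1 .
\]

To see this discrepancy in the weak topology, let $X=Y\times\{0,1\}$ and let $p$ be the image of $q$ under $x\mapsto(x,\mathbf 1_I(x))$. Keep the same cost, which ignores the new coordinate. The potentials are unchanged, so the new first marginals are the images of the old ones. The set $Y\times\{1\}$ is open and closed. It has mass at most $1/3$ under $p$, and mass $1$ under the first marginal of any weak accumulation point of $(\pi_{\tau_j})$.

Finally, $X$ and $Y$ are countable products of finite sets, so they are homeomorphic to compact subsets of $[0,1]$. Extending $c$ to $[0,1]^2$ by Tietze's theorem does not change the plans.
\end{proof}

\subsection{The mirror descent inequality}
The following is the one-step inequality behind \cite[Lem.~2.2]{chizat}. We keep the additional term $\KL(r|r_{t-1})$, which is used in Section~\ref{sec:bound}.

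\begin{lemma}\label{lem:step}
For $t\ge2$,
\begin{equation}\label{eq:ratio}
\log\frac{d\pi_t}{d\pi_{t-1}}=\Big(-\log\frac{dr_{t-1}}{dp}\Big)\oplus(v_t-v_{t-1})-\alpha_tc .
\end{equation}
If $\pi\in\Gamma(r,q)$ has a bounded density with respect to $p\otimes q$, then
\begin{equation}\label{eq:step}
H_t-\KL(r|p)+\alpha_t\langle c,\pi_t-\pi\rangle+\KL(r|r_{t-1})\le\KL(\pi|\pi_{t-1})-\KL(\pi|\pi_t).
\end{equation}
\end{lemma}
\begin{proof}
The definition of $u_t$ gives $dr_{t-1}/dp=e^{u_{t-1}-u_t}$, whence \eqref{eq:ratio}. Integrate \eqref{eq:ratio} against $\pi-\pi_t$. The function of $y$ drops out, and we get
\begin{multline*}
\KL(\pi|\pi_{t-1})-\KL(\pi|\pi_t)-\KL(\pi_t|\pi_{t-1})\\
=H_t-\KL(r_t|r_{t-1})-\KL(r|p)+\KL(r|r_{t-1})+\alpha_t\langle c,\pi_t-\pi\rangle .
\end{multline*}
Conclude with the data processing inequality $\KL(\pi_t|\pi_{t-1})\ge\KL(r_t|r_{t-1})$.
\end{proof}

\begin{remark}[The role of concavity]
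The argument of \cite{chizat} does extend to general measures. Normalize $c\ge0$ and assume $\alpha_t\downarrow0$. By \eqref{eq:step} with $\pi=\pi_{t-1}$, the sequence $H_t+\alpha_t\langle c,\pi_t\rangle$ is nonincreasing. By \eqref{eq:step} with $\pi=p\otimes q$, its averages tend to $0$, so $H_t\to0$. Our two theorems thus show that concavity can be dropped for a fixed discrete problem, but not in general.
\end{remark}

\section{A bound on the last iterate}\label{sec:bound}
For a finite Borel partition $\mathcal P$ of $Y$, let $\operatorname{osc}(\mathcal P)$ be the supremum of $|c(x,y)-c(x,y')|$ over all $x$ and all $y,y'$ in a common cell. We measure the entropic error by
\[
\omega(\beta)\coloneqq\inf_{\mathcal P}\Big\{\operatorname{osc}(\mathcal P)+\frac{\log|\mathcal P|}{\beta}\Big\}.
\]
The function $\omega$ is nonincreasing and $\beta\omega(\beta)$ is nondecreasing. The trivial partition gives $\omega\le C$, and uniform continuity of $c$ gives $\omega(\beta)\to0$. For a discrete problem, $\omega(\beta)\le(\log n)/\beta$. If $Y\subset\RR^d$ and $c$ is H\"older continuous, a grid gives $\omega(\beta)=O(\log\beta/\beta)$.

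\begin{theorem}[Last-iterate bound]\label{thm:bound}
Consider any problem, any schedule, and integers $1\le L\le t/2$. Let $\underline\beta$ and $\bar\beta$ be the minimum and maximum of $\beta_k$ over $t-2L\le k\le t$, and let $\bar\alpha$ be the maximum of $|\alpha_k|$ over $t-2L<k\le t$. Then
\begin{equation}\label{eq:bound}
\KL(r_t|p)\le\frac{2C\bar\beta\,(C\bar\beta+1)}{L^2}+(2+\log L)\Big(\frac{C^2\bar\alpha^2}{8}+\bar\alpha\,\omega(\underline\beta)\Big).
\end{equation}
\end{theorem}

The first term is small once $L$ is a large multiple of $\beta_t$. This is why the threshold involves $\log\beta_t$ rather than $\log t$. The proof combines a recursion in the style of \cite{dvurechensky} with the comparison of suffix averages introduced for subgradient methods in \cite{shamir}. For those methods too, a logarithmic loss is known to be unavoidable \cite{harvey}.

\begin{proof}
Write $D=C\bar\beta$ and $\eta=C^2\bar\alpha^2/8+\bar\alpha\,\omega(\underline\beta)$. Let $t-2L<s<t$, and let $\pi$ be a $\beta_s$-Gibbs plan with first marginal $r$. Sum \eqref{eq:step} over $s<k\le t$. Since $\KL(r|r_s)\ge0$ and $\KL(\pi|\pi_t)\ge\KL(r|r_t)$, we obtain
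\[
\sum_{k=s+1}^t\Big(H_k-\KL(r|p)+\alpha_k\langle c,\pi_k-\pi\rangle+\KL(r|r_k)\Big)\le\KL(\pi|\pi_s).
\]
With $z=\|r-r_k\|_1$, Lem.~\ref{lem:gibbs}(b,c) gives $|\langle c,\pi_k-\pi\rangle|\le Cz/2+\omega(\underline\beta)$. By Pinsker's inequality, the last two terms of the summand add up to at least $z^2/2-\bar\alpha Cz/2-\bar\alpha\,\omega(\underline\beta)\ge-\eta$. Thus
\begin{equation}\label{eq:suffix}
\sum_{k=s+1}^tH_k\le(t-s)\big(\KL(r|p)+\eta\big)+\KL(\pi|\pi_s).
\end{equation}
Let $\bar H_s=\frac1{t-s}\sum_{k=s+1}^tH_k$.

\textbf{From the last iterate to an average.} With $\pi=\pi_s$, \eqref{eq:suffix} reads $\bar H_s\le H_s+\eta$. Hence
\[
\bar H_s-\bar H_{s-1}=\frac{\bar H_s-H_s}{t-s+1}\le\frac{\eta}{t-s+1}.
\]
Summing over $t-L<s<t$ gives $H_t=\bar H_{t-1}\le\bar H_{t-L}+\eta\log L$.

\textbf{Bounding the average.} Now let $\pi=e^{u\oplus v-\beta_sc}\,p\otimes q$ be the Gibbs plan in $\Gamma(p,q)$, see App.~\ref{app}. The oscillations of $u$ and $u_s$ are at most $C\beta_s$ and $C\beta_{s-1}$, so
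\[
\KL(\pi|\pi_s)\le\KL(\pi|\pi_s)+\KL(\pi_s|\pi)=\int(u-u_s)\,d(p-r_s)\le D\|p-r_s\|_1 .
\]
For $t-2L\le s\le t-L$, set $U_s=\sum_{k=s+1}^tH_k-2L\eta$. By \eqref{eq:suffix}, $U_s\le\min\{2D,D\sqrt{2H_s}\}$ for $s>t-2L$. If $U_{t-L}>0$, then all the $U_s$ are positive and $U_{s-1}=U_s+H_s\ge U_s+U_s^2/(2D^2)$. It follows that
\[
\frac1{U_s}-\frac1{U_{s-1}}\ge\frac1{2D^2+U_s}\ge\frac1{2D(D+1)} .
\]
Summing these $L$ inequalities yields $U_{t-L}\le2D(D+1)/L$, which also holds if $U_{t-L}\le0$. Therefore $\bar H_{t-L}\le2\eta+2D(D+1)/L^2$, and \eqref{eq:bound} follows.
\end{proof}

\begin{corollary}\label{cor}
Assume that $\beta_t\to\infty$ and $\big(\alpha_t^2+|\alpha_t|\,\omega(\beta_t)\big)\log\beta_t\to0$. Then $H_t\to0$ and the schedule solves OT. The second assumption holds
\begin{itemize}
\item for every problem, if $\alpha_t=O(1/\log\beta_t)$;
\item for H\"older costs with $Y\subset\RR^d$, if $\alpha_t=o(1/\sqrt{\log\beta_t})$.
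\end{itemize}
If $\beta_t\to\infty$ and $\alpha_t=o(1/\log\beta_t)$, then $H_t\to0$ uniformly over all problems with $C\le1$.
\end{corollary}
\begin{proof}
Fix $\lambda\ge1$ and take $L=\lceil\lambda\beta_t\rceil$. Since $\alpha_t\to0$, we have $L=o(t)$. Hence $\bar\alpha\to0$ and $\bar\beta-\underline\beta\le2L\bar\alpha=o(\beta_t)$. Let $k$ be an index of the window with $|\alpha_k|=\bar\alpha$. Then $k\to\infty$, $\log L\sim\log\beta_k$, and $\omega(\underline\beta)\le2\omega(\beta_k)$ for large $t$. So the second term of \eqref{eq:bound} tends to $0$ and $\limsup H_t\le2C^2/\lambda^2$. As $\lambda$ is arbitrary, $H_t\to0$. Lem.~\ref{lem:gibbs}(b,c) then gives $\langle c,\pi_t\rangle\to\OT(p,q)$, so the schedule solves OT.

The two cases listed follow from the properties of $\omega$. For the uniform statement, replace $C$ and $\omega$ by $1$ in \eqref{eq:bound}. The bound then depends only on the schedule, and the same argument applies.
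\end{proof}

\section{Building up the marginal error}\label{sec:hard}
It remains to prove the following statement.

\begin{proposition}\label{prop:hard}
For every $\kappa>0$ there is $B_\kappa>1$ with the following property. Any finite positive sequence $(\beta_t)$ whose last term is $B\ge B_\kappa$ can be extended, with increments in $[0,\kappa/\log B]$, up to a time $\tau$ such that $\beta_\tau\le2B$ and
\begin{equation}\label{eq:hard}
\|r_\tau-p\|_1>2\big(1-e^{-\kappa/10^5}\big)
\end{equation}
for some discrete problem with $X=Y$, $p=q$ and $0\le c\le1$.
\end{proposition}

For small $\kappa$ or large, the right side does not depend on $B$, so the factor $\log L$ in \eqref{eq:bound} cannot be replaced by $o(\log L)$.

The idea is as follows. Take $p=q$ Gaussian, and let each point $y$ choose among the destinations $y+g_0,\dots,y+g_N$. When all points choose $g_k$, the function $\log(r_t/p)$ is affine with slope $g_k$, and the row update subtracts $g_k$ from the slope of $\log a_t$. The algorithm then imitates a subgradient method on a maximum of affine functions, which the schedule perturbs. We arrange for it to visit $g_0=0,g_1,\dots,g_N$ in order, with phases of geometrically decreasing lengths. There is room for $N\asymp\log B$ phases, and on average each one adds to $|g_k|^2$ a multiple of the allowed increment. The mechanism is reminiscent of Whitney's function that is not constant along an arc of critical points \cite{whitney}.

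\paragraph{Parameters} Replacing $(c,\beta_t)$ by $((c+80)/81,81\beta_t)$ does not change the plans. It is therefore enough to prove the statement, for large $B$, with a cost in $[-80,1]$ and increments in $[0,\kappa/(82\log B)]$. Let $N$ be the largest integer with $128^{9N}\le B$, and set
\[
W=128^N,\qquad Q=\big\lceil\sqrt{164\log B/\kappa}\,\big\rceil,\qquad\delta=Q^{-2}.
\]
Our increments will lie in $\{0,\delta,2\delta\}$, which is allowed. Asymptotic notation refers to $B\to\infty$ with $\kappa$ fixed, and inequalities are claimed for $B$ large in terms of $\kappa$ only. Note that $W^9\le B$ and
\begin{equation}\label{eq:deltaN}
\frac{\delta N}{8}\to\frac{\kappa}{8\cdot164\cdot9\log128}>\frac{\kappa}{10^5}.
\end{equation}

\subsection{A reference trajectory}
Let $d=2N+2$ and let $e_0,\dots,e_N,f_1,\dots,f_{N+1}$ be the canonical basis of $\RR^d$. Set $G_0=0$, $A_0=1$ and $c_0=0$. For $1\le k\le N$, set
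\[
G_k=\xi_ke_0+\sum_{j=1}^ke_j+4(f_k+f_{k+1}),\qquad
(\xi_k,A_k,c_k)=\begin{cases}(3,0,-17)&k\equiv0\pmod3,\\(6,2,-35)&k\equiv1\pmod3,\\(9,1,-80)&k\equiv2\pmod3.\end{cases}
\]

\begin{lemma}\label{lem:M}
The numbers $M_{kl}=\langle G_k,G_l\rangle+A_kc_l$ satisfy
\begin{enumerate}
\item[(i)] $M_{k,k-1}=M_{kk}+1$ for $k\ge1$;
\item[(ii)] $M_{kl}\le M_{kk}-1$ for $l>k\ge0$;
\item[(iii)] $|M_{kl}-M_{k,l-1}|\le107$ for $k,l\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $M_{k0}=0$ and $M_{0l}=c_l$. For $k,l\ge1$,
\[
M_{kl}=P_{kl}+16(2-|k-l|)_++\min\{k,l\},\qquad
P=\begin{pmatrix}9&18&27\\-16&-34&-106\\10&19&1\end{pmatrix},
\]
where $P_{kl}=\xi_k\xi_l+A_kc_l$ is indexed by the residues $0,1,2$ of $k$ and $l$. In each row, $P_{k,k-1}-P_{kk}=18$ and $P_{k,k+1}-P_{kk}\le9$. So $M_{k,k-1}-M_{kk}=18-16-1$ for $k\ge2$, and $M_{11}=-1$, which gives (i). For $k\ge1$, the difference $M_{kl}-M_{kk}$ is at most $9-16$ if $l=k+1$ and at most $18-32$ if $l\ge k+2$. For $k=0$ it is at most $-17$. This gives (ii). In (iii), the bound is $90+16+1$ for $l\ge2$, and $|M_{k1}|\le34+32+1$ for $l=1$.
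\end{proof}

Let $g_k=G_k/Q$. Then $|g_N|^2\ge\delta N$, and $|g_k|^2\le\delta(N+113)\le N^2$ for all $k$. Define the phase lengths and starting times
\[
T_0=W^3,\qquad T_k=128^{N-k}W\quad(1\le k\le N),\qquad t_k=\sum_{j<k}T_j,\qquad T=t_{N+1}.
\]
We have $T_1+\dots+T_N\le W^2$ and $T\le2W^3$. Let $k(t)=k$ for $t_k\le t<t_{k+1}$, and $k(T)=N$. Time is counted here from the end of a waiting period, specified below. Starting from $\beta_0=B$ and $\theta_0=0$, set
\begin{equation}\label{eq:episode}
\beta_{t+1}=\beta_t+\delta A_{k(t)},\qquad\theta_{t+1}=\theta_t-g_{k(t)}\qquad(0\le t<T).
\end{equation}
Then $\beta_T\le B+2\delta T\le2B$, and $|\theta_t|\le NW^2$ because $g_0=0$. The \emph{score} of the displacement $g_l$ is
\[
S_l(t)=h_l+\langle\theta_t,g_l\rangle-(\beta_t-B)c_l,
\]
where $h_0=0$ and $h_1,\dots,h_N$ are determined by the conditions $S_l(t_l)=S_{l-1}(t_l)$. Note that $S_0\equiv0$. Finally, let $\Delta_t=\min_{1\le j\le N}|t-t_j|$.

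\begin{lemma}\label{lem:scores}
If $t_k\le t\le t_{k+1}$ and $l\ne k$, then $S_l(t)\le S_k(t)-\delta\Delta_t$. In particular, $S_k(t)\ge0$ for these $t$, and $h_l\le-\delta W^3$ for $l\ge1$.
\end{lemma}
\begin{proof}
We have $S_l(t+1)-S_l(t)=-\delta M_{k(t),l}$. The difference $S_l-S_{l-1}$ vanishes at $t_l$. It grows by $\delta$ per step in phase $l$ by (i), and it loses at most $107\delta$ per step afterwards by (iii). Since $\sum_{j>l}T_j\le T_l/127$, it is nonnegative on $[t_l,T]$. So for $l<k$,
\[
S_k(t)-S_l(t)\ge S_k(t)-S_{k-1}(t)=\delta(t-t_k).
\]
For $l>k$, we show that $S_k(t)-S_l(t)\ge\delta(t_{k+1}-t)$ by downward induction on $k$. At time $t_{k+1}$ we have $S_k=S_{k+1}\ge S_l$, using the induction hypothesis if $l>k+1$. By (ii), each step backward in phase $k$ increases $S_k-S_l$ by at least $\delta$. The last two claims follow from $S_0\equiv0$ and from the case $t=0$.
\end{proof}

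The $2N+1$ vectors $0,\pm g_1,\dots,\pm g_N$ are distinct. Define weights on them by
\[
w_t(g_l)=e^{h_l-(\beta_t-B)c_l}\quad(l\ge0),\qquad w_t(-g_l)=e^{h_l}\quad(l\ge1),
\]
and let $w_t=0$ elsewhere. Put $\sigma_t=2Ne^{-\delta\Delta_t}+e^{-W^2}$ and $g=g_{k(t)}$. We claim that for $\theta=\theta_t$, and also for $\theta=\theta_{t+1}$ when $t<T$,
\begin{equation}\label{eq:dominant}
w_t(g)e^{\langle\theta,g\rangle}\ge\frac12,\qquad\sum_{z\ne g}w_t(z)e^{\langle\theta,z\rangle}\le\sigma_t\,w_t(g)e^{\langle\theta,g\rangle}.
\end{equation}
Indeed, the logarithm of $w_t(g_l)e^{\langle\theta,g_l\rangle}$ equals $S_l(t)$ in the first case, and it lies in $[S_l(t+1)-160\delta,\,S_l(t+1)]$ in the second. Lem.~\ref{lem:scores}, together with $\Delta_{t+1}\ge\Delta_t-1$ and $e^{161\delta}\le2$, then gives the first inequality and handles the terms $z=g_l$. The terms $z=-g_l$ add up to at most $Ne^{-\delta W^3+N^2W^2}\le\frac12e^{-W^2}$. This proves \eqref{eq:dominant}. Summing geometric series around each $t_j$, and using $\Delta_T=W$, we also get
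\begin{equation}\label{eq:sigma}
\sum_{t=0}^T\sigma_t=O(N^2/\delta)=O(N^3),\qquad\sigma_T\le3Ne^{-\delta W}.
\end{equation}

\subsection{The transport problem}
Let $\Lambda=(2Q)^{-1}\ZZ^d$, $\Omega=\{x\in\Lambda:|x|\le W^4\}$ and $\gamma(x)=e^{-|x|^2/2}$. Note that $\log|\Omega|=O(N^2)$. Let $p=q$ be proportional to $\gamma$ on $\Omega$. With $\rho_l=e^{h_l+Bc_l}\in{]0,1]}$, define for $\beta>0$
\[
K^\beta(z)=\begin{cases}\rho_le^{-\beta c_l}+(1-\rho_l)e^{-\beta}&\text{if }z=g_l,\ l\ge0,\\ e^{-\beta c'_l}&\text{if }z=-g_l,\ l\ge1,\\ e^{-\beta}&\text{otherwise,}\end{cases}
\]
where $c_l'$ is chosen so that $K^B(-g_l)=K^B(g_l)$. For $l\geq1$ we have $e^{-B}\le K^B(g_l)\le e^{h_l}+e^{-B}\le1$, so $c_l'\in[0,1]$. We analyze the iteration \eqref{eq:matrix} with the matrices $K_t(x,y)=K^{\beta_t}(x-y)$. For $0\le t\le T$, the definitions give
\begin{equation}\label{eq:Kw}
K^{\beta_t}\le w_t+e^{-B},\qquad K^{\beta_t}(g_l)\ge w_t(g_l).
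\end{equation}

\paragraph{Realization by a cost} It suffices to prove \eqref{eq:hard} for this iteration. Indeed, once the finite schedule and the $c'_l$ are fixed, the final marginal is continuous in $(\rho_l)$. The inequality is strict, so it persists for nearby rational values $\rho_l=J_l/J\in{]0,1]}$. On $\Omega\times\ZZ/J\ZZ$, take both marginals equal to the product of $p$ and the uniform measure, and let
\[
c\big((x,i),(y,j)\big)=\begin{cases}c_l&\text{if }x-y=g_l\text{ and }i-j\in\{0,\dots,J_l-1\}\bmod J,\\c'_l&\text{if }x-y=-g_l,\ l\ge1,\\1&\text{otherwise.}\end{cases}
\]
This cost takes values in $[-80,1]$. The average of $e^{-\beta c}$ over $i$, or over $j$, equals $K^\beta(x-y)$. By induction, the potentials of Alg.~\ref{alg} do not depend on $i$ or $j$, and they coincide with those of the iteration on $\Omega$. The marginal errors are thus equal.

\paragraph{The waiting period} Replacing $p=q$ by $\gamma$ in \eqref{eq:matrix} only multiplies $b_t$ by a constant, so from now on we write
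\[
b_t=\gamma\oslash(K_t^\top a_t),\qquad a_{t+1}=\gamma\oslash(K_tb_t).
\]
For a fixed positive matrix, this iteration has a positive fixed point that is unique up to $(a,b)\mapsto(\lambda a,b/\lambda)$. Up to the same rescaling, the iterates converge to it from any positive start \cite{franklin}. The matrix $K^B$ is symmetric, so its fixed point can be taken of the form $(a^*,a^*)$, with $a^*\odot(K^Ba^*)=\gamma$. Its diagonal entries equal $1$, which gives $(a^*)^2\le\gamma\le1$. Its row sums are at most $1+2Ne^{-\delta W^3}+|\Omega|e^{-B}\le2$. Therefore
\begin{equation}\label{eq:astar}
\gamma/2\le a^*\le1 .
\end{equation}

We extend the given finite schedule as follows. First hold it at $B$ until, after a rescaling that does not affect the plans, $\|\log(a_t/a^*)\|_\infty\le1$. Call this time $0$. Then follow \eqref{eq:episode} until time $T$, which is the time $\tau$ of Prop.~\ref{prop:hard}.

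\subsection{The iterates follow the reference trajectory}
Set
\[
R_t=W^4-2Nt,\qquad\mu_t=\frac12\sum_{s=0}^{t-1}|g_{k(s)}|^2,\qquad E_t=2+2\sum_{s=0}^{t-1}\sigma_s .
\]
We have $R_T\ge2N$, and $E_T=O(N^3)$ by \eqref{eq:sigma}.

\begin{lemma}\label{lem:barrier}
For $0\le t\le T$ and $x\in\Lambda$ with $|x|\le R_t$,
\begin{equation}\label{eq:barrier}
\gamma(x)\,e^{\langle\theta_t,x\rangle+\mu_t-E_t}\le a_t(x)\le e^{\langle\theta_t,x\rangle+\mu_t+E_t}.
\end{equation}
Moreover, for $g=g_{k(t)}$ and $y\in\Lambda$ with $|y|\le R_t-N$,
\begin{equation}\label{eq:column}
(K_t^\top a_t)(y)-w_t(g)\,a_t(y+g)\le2\sigma_t\,w_t(g)\,e^{\langle\theta_t,y+g\rangle+\mu_t+E_t}.
\end{equation}
\end{lemma}
\begin{proof}
\textbf{A crude bound.} Entrywise, $|\log(K^{\beta_t}/K^B)|\le160\,\delta T\le T$. So each half-step increases the uniform distance between the logarithm of the current scaling and $\log a^*$ by at most $T$. With \eqref{eq:astar}, this shows that for $t\le T$, on all of $\Omega$,
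\[
|\log a_t|+|\log b_t|=O(T^2+W^8)=o(B).
\]
Hence the term $e^{-B}$ of \eqref{eq:Kw} contributes at most $e^{-B/2}$ to any entry of $K_t^\top a_t$ or $K_tb_t$. On the other hand, $\sigma_t\ge e^{-W^2}$, and all the quantities $|\langle\theta_s,x\rangle|$ and $\mu_s$, for $x\in\Omega$ and $s\le T$, are $o(B)$. Therefore
\begin{equation}\label{eq:absorb}
e^{-B/2}\le\tfrac12\sigma_t\,e^{-|\langle\theta_s,x\rangle|-\mu_s}\qquad(x\in\Omega,\ 0\le s,t\le T).
\end{equation}

At $t=0$, \eqref{eq:barrier} follows from \eqref{eq:astar}. Assume that it holds at time $t$. For $|y|\le R_t-N$, the left side of \eqref{eq:column} is at most
\[
e^{\langle\theta_t,y\rangle+\mu_t+E_t}\sum_{z\ne g}w_t(z)e^{\langle\theta_t,z\rangle}+e^{-B/2},
\]
so \eqref{eq:column} follows from \eqref{eq:dominant} and \eqref{eq:absorb}. Now let $t<T$ and $|x|\le R_{t+1}$.

\textbf{Upper bound.} By \eqref{eq:Kw}, $(K_tb_t)(x)\ge w_t(g)b_t(x-g)$. Using \eqref{eq:column} at $y=x-g$ and the upper bound at time $t$,
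\[
a_{t+1}(x)\le\frac{\gamma(x)}{\gamma(x-g)}\,\frac{(K_t^\top a_t)(x-g)}{w_t(g)}
\le e^{-\langle g,x\rangle+|g|^2/2}\,(1+2\sigma_t)\,e^{\langle\theta_t,x\rangle+\mu_t+E_t}.
\]
The right side is at most $e^{\langle\theta_{t+1},x\rangle+\mu_{t+1}+E_{t+1}}$.

\textbf{Lower bound.} For $|y|\le R_t-N$, the lower bound at time $t$ and the identity $\gamma(y)/\gamma(y+g)=e^{\langle g,y+g\rangle-|g|^2/2}$ give
\[
b_t(y)\le\frac{\gamma(y)}{w_t(g)\,a_t(y+g)}\le\frac{e^{-\langle\theta_{t+1},y+g\rangle-\mu_{t+1}+E_t}}{w_t(g)} .
\]
Apply this to $y=x-z$ for each $z$ in the support of $w_t$. By \eqref{eq:dominant} and \eqref{eq:absorb},
\begin{align*}
(K_tb_t)(x)&\le e^{-\langle\theta_{t+1},x\rangle-\mu_{t+1}+E_t}\;\frac{\sum_zw_t(z)e^{\langle\theta_{t+1},z\rangle}}{w_t(g)e^{\langle\theta_{t+1},g\rangle}}+e^{-B/2}\\
&\le(1+2\sigma_t)\,e^{-\langle\theta_{t+1},x\rangle-\mu_{t+1}+E_t}.
\end{align*}
Since $a_{t+1}=\gamma\oslash(K_tb_t)$, this gives the lower bound at time $t+1$.
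\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:hard}]
Let $g=g_N$ and $|y|\le N$. Column $y$ of $\pi_T$ is proportional to $x\mapsto K_T(x,y)a_T(x)$. By \eqref{eq:Kw} and Lem.~\ref{lem:barrier}, the ratio of its mass outside $y+g$ to its mass at $y+g$ is at most
\[
\frac{2\sigma_Te^{2E_T}}{\gamma(y+g)}\le6N\exp\big(-\delta W+O(N^3)\big)\to0,
\]
because $\delta W=\Theta(128^N/N)$. So these columns send almost all their mass to $y+g$.

Let $\bar\gamma$ be the probability measure on $\Lambda$ proportional to $\gamma$. Completing the square gives
\begin{equation}\label{eq:mgf}
\sum_{x\in\Lambda}\bar\gamma(x)e^{\langle z,x\rangle}=e^{|z|^2/2}\qquad(z\in\Lambda).
\end{equation}
Take for $z$ the basis vectors and their opposites, and use $s^2\le2(\cosh s-1)$. This yields $\sum_x\bar\gamma(x)|x|^2\le2d$, so $\bar\gamma(|x|>N)\le2d/N^2\to0$. Consequently
\[
\|p-\bar\gamma\|_1\to0,\qquad\|r_T-\bar\gamma(\cdot-g)\|_1\to0 .
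\]
Since $g/2\in\Lambda$, \eqref{eq:mgf} also gives
\[
\sum_x\min\{\bar\gamma(x),\bar\gamma(x-g)\}\le\sum_x\sqrt{\bar\gamma(x)\bar\gamma(x-g)}=e^{-|g|^2/8}\le e^{-\delta N/8}.
\]
Hence $\|r_T-p\|_1\ge2(1-e^{-\delta N/8})-o(1)$, and \eqref{eq:hard} follows from \eqref{eq:deltaN} for large $B$.
\end{proof}

\section{Conclusion}
On a fixed discrete problem, Annealed Sinkhorn converges as soon as $\beta_t\to\infty$ and $\alpha_t\to0$, however irregular the schedule. For general measures, or uniformly in the size of the problem, irregular increments can build up over $\log\beta_t$ time scales, and $1/\log\beta_t$ is the exact critical size.

The instances of Section~\ref{sec:hard} are at least exponentially large in $B$, and the cost in Thm.~\ref{thm:threshold}(a) is only claimed to be continuous. For H\"older costs in finite dimension, Cor.~\ref{cor} allows the larger increments $o(1/\sqrt{\log\beta_t})$. We do not know whether that condition is sharp.

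\appendix
\section{Background on Gibbs plans}\label{app}
We use the following existence result for bounded costs, see \cite{dimarino}. For each $\beta>0$ there are bounded functions $u,v$ such that
\[
u=-\log\int e^{v-\beta c}\,dq,\qquad v=-\log\int e^{u-\beta c}\,dp .
\]
For continuous $c$, these formulas show that $u$ and $v$ are continuous, that the oscillation of $u$ is at most $C\beta$, and that $e^{u\oplus v-\beta c}\,p\otimes q$ is a $\beta$-Gibbs plan in $\Gamma(p,q)$.

The next lemma collects standard facts. Part (b) uses the block approximation of \cite{carlier}.

\begin{lemma}\label{lem:gibbs}
Let $\pi$ be a $\beta$-Gibbs plan with first marginal $r$.
\begin{enumerate}
\item[(a)] $\pi$ minimizes $\langle c,\cdot\rangle+\beta^{-1}\KL(\cdot|r\otimes q)$ on $\Gamma(r,q)$. In the discrete case, $r\otimes q$ may be replaced by $\piref$.
\item[(b)] $0\le\langle c,\pi\rangle-\OT(r,q)\le\omega(\beta)$.
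\item[(c)] $|\OT(r,q)-\OT(r',q)|\le\frac C2\|r-r'\|_1$ for every probability measure $r'$ on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $\Gamma(r,q)$, both functionals differ from $\beta^{-1}\KL(\cdot|\pi)$ by a constant.

(b) Let $\pi^*$ be optimal in $\Gamma(r,q)$ and let $\mathcal P=(Y_j)$ be a finite partition. Set $\pi'=\sum_j\pi^*(\cdot\times Y_j)\otimes q(\cdot\,|\,Y_j)$, where the sum runs over the cells of positive mass. Then $\pi'\in\Gamma(r,q)$ and $\langle c,\pi'\rangle\le\OT(r,q)+\operatorname{osc}(\mathcal P)$. On $X\times Y_j$, the density of $\pi'$ with respect to $r\otimes q$ is at most $1/q(Y_j)$. Hence
\[
\KL(\pi'|r\otimes q)\le-\sum_jq(Y_j)\log q(Y_j)\le\log|\mathcal P|.
\]
Compare $\pi$ with $\pi'$ using (a), drop the nonnegative term $\KL(\pi|r\otimes q)$, and optimize over $\mathcal P$.

(c) There is a coupling of $r$ and $r'$ with mass $\frac12\|r-r'\|_1$ off the diagonal. Gluing it to a plan in $\Gamma(r,q)$ gives a plan in $\Gamma(r',q)$ whose cost differs by at most $\frac C2\|r-r'\|_1$. The same holds with $r$ and $r'$ exchanged.
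\end{proof}

\end{document}
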